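# Slow Mixing of Glauber Dynamics on the Grid Throughout the Coexistence Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Glauber dynamics for independent sets on the $n\times n$ grid with free boundary, where a set $I$ has weight $\lambda^{|I|}$. Randall proved that the chain needs time exponential in $n$ when $\lambda\ge 56.812$. The best bound since then is $\lambda>7.0852$, although $\mathbb Z^2$ is known to have several Gibbs states once $\lambda>5.3506$. We show that for every fixed $\lambda>0$ the mixing time is $e^{\tau(\lambda)n+o(n)}$, where $\tau(\lambda)$ is a surface tension, and that $\tau(\lambda)>0$ if and only if $\mathbb Z^2$ has more than one Gibbs state. In particular, the chain is exponentially slow for all $\lambda>5.3506$. Instead of counting fault lines, the proof moves an interface across the grid at subexponential cost.

## 1 Introduction

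Glauber dynamics samples weighted independent sets by adding or removing one vertex at a time. Given a finite region $\Lambda\subset\mathbb Z^2$ and an activity $\lambda>0$, it converges to the hard-core distribution
$$\pi(I)=\lambda^{|I|}/Z .$$
For large $\lambda$, a typical set lies mostly on the even or mostly on the odd sublattice, and the chain takes a long time to pass between the two. One expects this to happen exactly when the infinite lattice has several Gibbs states, a situation called *coexistence* (see [5]). Numerical work places the transition near $3.796$ [1], and uniqueness is proved for $\lambda<2.538$ [16].

Borgs et al. [6] proved slow mixing on the torus for large $\lambda$. Randall [15] classified independent sets by their crosses and fault lines. She obtained slow mixing for $\lambda\ge56.812$ on the grid and for $\lambda\ge50.5253$ on the torus. Blanca, Galvin, Randall and Tetali [5] lowered these numbers to $7.1031$ and $5.3646$. With Chen [4], they reached $7.0852$ and $5.3506$, and proved coexistence for $\lambda>5.3506$.

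In each of the last three papers the bound for the grid is the worse one. The proofs shift the configuration on one side of a fault line. On the grid this pushes a column out of the region, and recording that column costs a factor exponential in $n$.

In this paper we remove that loss and find the exact exponent. Fix $\lambda>0$ and $K\ge1$. We prove that on the $m\times n$ grid with free boundary, where $n\le m\le Kn$,
$$T_{\rm mix}=e^{\tau(\lambda)n+o(n)},\qquad\text{and}\qquad \tau(\lambda)>0\iff\text{there is coexistence at }\lambda .$$
The surface tension $\tau(\lambda)$ is defined in Section 2.2. Thus the main theorem of [15] extends to every activity at which it is true. By [4], this includes all $\lambda>5.3506$, and any later bound for coexistence will apply to the grid as well.

We do not lower the constant for coexistence itself, or show that the coexistence region is a half-line. Where the Gibbs state is unique, our upper bound is only $e^{o(n)}$.

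The main new step concerns the free boundary. A rectangle with free top and bottom, and with opposite phases imposed on its left and right, has a reflection that exchanges the phases. Combined with the classification of Gibbs states by Georgii and Higuchi [12], this lets us slide an interface along a free boundary at cost $e^{o(n)}$. We slide it into a thin strip, where the boundary at its ends is negligible. Our bottleneck estimate is relative to the weight of each phase, so it also covers grids with odd sides, where no symmetry exchanges the phases.

Several other ideas are borrowed. The partition into crosses and faults is a variant of Randall's. The proof that $\tau>0$ adapts the strip renormalization and pushing arguments of Duminil-Copin and Tassion [10] (see also [9]). It uses the symmetric domains of Beffara and Duminil-Copin [2]. Combining a reflection with a sign change goes back to Russo (see [12]). For the Ising model with free boundary, the exponent was identified by Martinelli [14] and by Cesi, Guadagni, Martinelli and Schonmann [8]. Our upper bound follows their plan of sweeping through thin blocks.

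## 2 Glauber dynamics on the 2-dimensional grid

Let $\Lambda=\{1,\dots,m\}\times\{1,\dots,n\}$ with $n\le m\le Kn$. Put $M=m+1$, $N=n+1$ and $\bar\Lambda=[0,M]\times[0,N]$. The letters $c,C$ denote positive constants that depend only on $\lambda$ and may change from line to line.

From $I$, the chain picks a uniform vertex $v$. If $I'=I\oplus\{v\}$ is independent, it moves there with probability $\frac12\min(1,\lambda^{|I'|-|I|})$. The mixing time $T_{\rm mix}$ is the time needed to come within $1/4$ of $\pi$ in total variation from every starting state.

**THEOREM 2.1** ([13, Chapters 12 and 13]). *A lazy irreducible reversible chain satisfies*
$$(\mathrm{Gap}^{-1}-1)\log2\le T_{\rm mix}\le \lceil\mathrm{Gap}^{-1}\log(4/\pi_{\min})\rceil,$$
*where $\mathrm{Gap}$ is the least ratio of Dirichlet form to variance over nonconstant functions.*

Write
$$\mathcal E(f)=\sum_{v}\mathbb E\,\mathrm{Var}(f\mid I\setminus\{v\}),\qquad \rho=\max_f\frac{\mathrm{Var}(f)}{\mathcal E(f)} .$$
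The Dirichlet form of our chain is within constant factors of $\mathcal E/(mn)$, and $\log(1/\pi_{\min})\le Cmn$. So $T_{\rm mix}$ and $\rho$ agree up to polynomial factors.

We use the following facts about $\mathbb Z^2$. Configurations are ordered so that adding even vertices or removing odd vertices moves upward.

**THEOREM 2.2.** *For every $\lambda>0$:*

1. *[3, 11] There are a largest Gibbs state $\mu^+$ and a smallest one $\mu^-$. Both are tail trivial and positively associated. Lattice symmetries that preserve parity fix them, and those that reverse parity exchange them.*
2. *[12, Section 6] Every Gibbs state is a convex combination of $\mu^+$ and $\mu^-$.*

### 2.1 Topological obstructions

For a finite set $U\subset\mathbb Z^2$, let $P_U$ be the hard-core distribution on $U$, together with an independent fair $\pm$ coin on each unit face. Vertices outside $U$ are vacant. We add coins to Gibbs states in the same way.

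**DEFINITION 2.1.** *A face has sign $+$ if one of its even corners is occupied, sign $-$ if one of its odd corners is occupied, and the sign of its coin otherwise. A $+$ path joins odd vertices along diagonals of $+$ faces. A $-$ path joins even vertices along diagonals of $-$ faces.*

The vertices of these paths are vacant. The $+$ diagonals form a bond percolation on the odd sublattice, and the $-$ diagonals form its planar dual. Signs are increasing functions of the independent set and the coins.

Rectangles are closed and have integer corners. Let $V^\pm(R)$ and $H^\pm(R)$ be the events that a $\pm$ path crosses $R$ vertically and horizontally. By duality, exactly one of $V^+(R),H^-(R)$ holds, and exactly one of $V^-(R),H^+(R)$ holds.

**DEFINITION 2.2.** *A rectangle has a $\pm$ cross if $V^\pm\cap H^\pm$ holds. It has a fault if $V^+\cap V^-$ or $H^+\cap H^-$ holds.*

Every configuration has exactly one of a $+$ cross, a $-$ cross and a fault.

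**DEFINITION 2.3.** *A side of a rectangle is a $+$ wall if its odd vertices are deleted, a $-$ wall if its even vertices are deleted, and a free wall, written $0$, if all its vertices are deleted. We write $P_R^{ab}$ for $P_U$, where $U$ is the vertex set of $R$ with left wall $a$, right wall $b$, and free top and bottom.*

The grid corresponds to $P=P^{00}_{\bar\Lambda}$. A *band* of $R$ is a subrectangle of full height. We use three elementary properties.

*Monotonicity.* By the FKG inequality, $P_U$ is positively associated, even after the states of some vertices and coins are fixed. Deleting odd vertices from $U$ raises $P_U$ stochastically, and deleting even vertices lowers it. Hence, if a lattice line cuts a rectangle, the law on one side lies between the laws with a $-$ wall and with a $+$ wall on that line. This remains true given the vertices and coins strictly on the other side.

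*Finite energy.* Given everything else, a vertex is vacant with probability at least $1/(1+\lambda)$. We can change the sign of one face and keep all other signs, by vacating its corners and resetting the coins of the nine faces that contain them. So changing $k$ given signs changes the probability of a sign pattern by a factor at most $e^{Ck}$.

*Symmetry.* A lattice symmetry that reverses parity, combined with flipping all coins, exchanges $+$ and $-$. Our lemmas hold for rectangles in any position, so we also use their reflected, rotated and sign-exchanged forms.

Let $U$ be the vertex set of a rectangle $R$ with walls, and let $\gamma$ be the leftmost vertical $+$ crossing of a band of $R$. Vertices and faces to its left are *behind* it, and those to its right are *in front*. To *explore* $\gamma$ is to condition on $\gamma$ and on all vertices and coins on or behind it.

**LEMMA 2.1.** *After $\gamma$ is explored, the configuration in front has the same law as under $P_U(\cdot\mid S)$. Here $S$ is the increasing event that the vertices of $\gamma$ are vacant and certain even corners of its faces are occupied.*

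*The vertices and signs in front therefore dominate those under $P_{U'}$, for any $U'$ that lies between the same two horizontal lines as $R$ and agrees with $U$ in front of $\gamma$.*

*Proof.* The path $\gamma$ is the leftmost crossing when its faces are $+$ and a condition holds on the signs behind it. The revealed variables determine those signs. Each face of $\gamma$ has one even corner in front. Given the revealed variables, that face is either $+$ already, or is $+$ exactly when this corner is occupied.

No lattice edge joins a vertex behind $\gamma$ to one in front. This proves the first assertion. The law in front is thus obtained from $P_{U'}$ by conditioning on an increasing event, which proves the second. ∎

The same proof applies to other extremal paths, and to the region in front of two of them. An exploration only fixes the states of some vertices and coins, so it preserves positive association. A region enclosed by explored $+$ paths and $+$ walls dominates $\mu^+$.

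**LEMMA 2.2.** *Let $B\subseteq R'$ be bands along the right side of $R$. For any walls $a,b$,*
$$P_R^{ab}(V^+(B))\ge P_R^{ab}(V^+(R'))\,P_{R'}^{+-}(V^+(B)).$$

*Proof.* Explore the leftmost $+$ crossing $\gamma$ of $R'$, and replace all signs behind it by $+$. By Lemma 2.1, the resulting signs dominate $P_{R'}^{+b}$, and hence $P_{R'}^{+-}$. If they cross $B$, their rightmost crossing lies in $B$, and lies on or in front of $\gamma$. It is then a crossing of the original configuration. ∎

We also need two ways to join crossings. Take a square of odd side, with $+$ walls on two opposite sides and $-$ walls on the other two. A quarter turn about its center reverses parity and preserves its vertex set. By duality,
$$\text{the two $+$ walls are joined by a $+$ path with probability }1/2. \tag{1}$$

Let $\nu$ be the limit of $P^{+-}$ on $[0,w]\times[-h,h]$ as $h\to\infty$. By the Perron–Frobenius theorem, this limit exists and has the symmetries of the infinite strip with its walls. In the next two lemmas, $J\subset(0,w)$ is an interval with integer endpoints and $A$ is an increasing event.

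**LEMMA 2.3.** *Let $Q\subset J\times\mathbb R$ be a square of odd side. With $\nu$-probability at least $\nu(A)/2$, the event $A$ holds and all horizontal $+$ crossings of $Q$ are joined within $Q$.*

*Proof.* Explore the lowest and highest horizontal $+$ crossings of $Q$. If there are none, or if they meet, nothing needs joining. Otherwise, whatever the configuration outside $Q$, the signs between them dominate those of $Q$ with $+$ walls at top and bottom and $-$ walls at the sides. By (1), they are joined with conditional probability at least $1/2$, and a joining path meets every other horizontal crossing. This event is increasing in the unexplored variables, so positive association with $A$ finishes the proof. ∎

**LEMMA 2.4.** *Let $R=J\times[-\ell,0]$ and $R'=J\times[2,\ell+2]$, and fix $x_0$. Let $E$ be the event that*

- *both rectangles have $+$ crosses,*
- *some vertical $+$ crossing of $R$ has its top end at an abscissa at least $x_0$, and*
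- *some vertical $+$ crossing of $R'$ has its bottom end at an abscissa at most $x_0$.*

*With $\nu$-probability at least $c\,\nu(A\cap E)$, the event $A\cap E$ holds and the two crosses are joined within $J\times\mathbb R$.*

*Proof.* Explore the $+$ path $\gamma_1$ in $R$ from the left side to the top that is farthest from the top left corner. Explore also the $+$ path $\gamma_2$ in $R'$ from the right side to the bottom that is farthest from the bottom right corner. In each case the front is the side facing that corner.

On $E$ these paths meet the respective crosses, and they end at $(x_1,0)$ and $(x_2,2)$ with $x_1\ge x_2$. By positive association, it suffices to join any such pair with conditional probability at least $c$.

The difference $x_1-x_2$ is even. If it is at most $2$, two $+$ faces join the endpoints, at constant cost. Otherwise, at constant cost, we vacate vertices and set coins so as to extend $\gamma_1$ to $(x_1-1,1)$, and $\gamma_2$ through $(x_2+1,1)$ to $(x_2,0)$.

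The extended paths cross the line $y=1/2$ at points $p_1,p_2$, with $p_2$ to the left of $p_1$. Let $\Gamma_1,\Gamma_2$ be the paths stopped at these points. Each cuts off a bounded part of its half of $J\times\mathbb R$, which we now call its front.

Let $\theta$ be the reflection in $y=1/2$, which reverses parity. The paths $\Gamma_1$ and $\theta\Gamma_2$ have interlaced endpoints, so they cross. Let $z$ be the first crossing point along $\theta\Gamma_2$ from $p_2$. It is the center of a face.

Let $\alpha$ be the part of $\Gamma_1$ from $p_1$ to $z$, and let $\beta$ be the part of $\Gamma_2$ from $p_2$ to $\theta z$. Then $\alpha,\theta\beta,\beta,\theta\alpha$, in this order, form a $\theta$-invariant Jordan curve. Let $D$ be the closed region it bounds, and let $W$ be the set of vertices in its interior.

Complete the half-edges at the ends of the four arcs to whole edges. By duality, either the $+$ faces centered in the interior of $D$ connect $\alpha$ to $\beta$, or the $-$ faces centered there connect $\theta\alpha$ to $\theta\beta$. Under $P_W$, the reflection exchanges these two events. So the first has $P_W$-probability at least $1/2$.

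The region $D$ meets the line $y=1/2$ only between $p_2$ and $p_1$, where the two fronts adjoin. Within $D$, one can therefore leave the union of the fronts only through $\Gamma_1\cup\Gamma_2$.

Let $W'$ be the part of $W$ in front. It follows that every odd neighbor of $W'$ outside $W'$ lies on $\Gamma_1\cup\Gamma_2$, and so is vacant. The conditional law on $W'$ thus dominates $P_{W'}$. In turn $P_{W'}$ dominates $P_W$ on $W'$, as we see by deleting the vertices of $\Gamma_1\cup\Gamma_2$ from $W$. Hence the signs of the front faces in $D$ dominate those under $P_W$.

With probability at least $1/2$, then, $\alpha$ is joined to $\beta$ in $D$ once the faces behind $\Gamma_1$ and $\Gamma_2$ are declared $+$. Each stretch of the joining path behind $\Gamma_i$ begins and ends on $\Gamma_i$. Replacing each such stretch by part of $\Gamma_i$ gives a true $+$ path. ∎

### 2.2 Surface tension

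We now measure the cost per unit length of crossing a long strip.

**LEMMA 2.5.** *Fix a width $w$, walls $a,b$, a band and a sign. Let $q_h$ be the $P^{ab}$-probability, in a $w\times h$ rectangle, that the band has a vertical crossing of this sign. The rate $\kappa=-\lim h^{-1}\log q_h$ exists, is at most $C$, and does not depend on the position of the rectangle. Moreover $q_h\le e^{Cw-\kappa h}$ for every $h$.*

*Proof.* Take a much taller rectangle in any position. Stack in it parity-preserving translates of the given rectangle, separated by one or two rows of faces. At cost $e^{-Cw}$ per copy, vacate all vertices on the horizontal sides of the copies and between them, and give the coins between copies the required sign.

The copies are then independent with their original law, and their crossings link up. Hence
$$\limsup_{L\to\infty}-L^{-1}\log q_L\le(-\log q_h+Cw)/h .$$
This gives every claim except $\kappa\le C$, which follows by giving one column of faces the required sign. ∎

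A vertical shift by one shows that rates are unchanged when $+$ and $-$ are exchanged throughout.

**DEFINITION 2.4.** *In a strip of width $w$, define the following rates:*

- *$r(w)$, for a $-$ crossing with walls $(+,0)$;*
- *$p(w)$, for a $-$ crossing with walls $(+,+)$;*
- *$a(w,k)$, for a $+$ crossing of the band of width $k$ along the $-$ wall, with walls $(+,-)$.*

*By monotonicity, $r$ and $p$ are nonincreasing. The surface tension is $\tau=\tau(\lambda)=\lim_{w\to\infty}r(w)$.*

**LEMMA 2.6.** *For all $w\ge k\ge1$ we have $a(w,k)\le C/k$.*

*Proof.* Lemma 2.2 gives $a(w,k)\le a(w,w')+a(w',k)$ for $k\le w'\le w$. Summing a geometric series, we see that it suffices to prove $a(w,\lfloor3w/4\rfloor)\le C/w$ for $w\ge2$. For bounded $w$ this follows from Lemma 2.5.

Also $a(w,k)\le a(w+1,k)$. So it suffices to take $w$ large and odd, take a centered interval $J$ of odd length $s\in[w/5,w/3]$, and bound the rate of a $+$ crossing over $J$ by $C/s$.

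Put $R_h=J\times[0,h]$ and $v(h)=\nu(V^+(R_h))$. Vacating the lines $y=0$ and $y=h$, and setting the adjacent coins to $+$, destroys no $+$ face. So $v(h)$ is at most $e^{Cw}$ times the corresponding probability with free top and bottom. It is therefore enough to prove $v(h)\ge e^{-Ch/s}$ for arbitrarily large $h$.

The reflection $x\mapsto w-x$ preserves $\nu$ and exchanges signs. With duality, this gives $\nu(H^+(R_h))=1-v(h)$. Let $\ell$ be the least positive even integer with $v(\ell)\le1/2$. If there is none, we are done. A crossing can be prolonged by two faces at constant cost, so
$$v(\ell)\ge c,\qquad \nu(H^+(R_\ell))\ge1/2 .$$

Suppose first that $\ell\le s/3$. Choose an even $d\in[s/3,2s/3]$, and consider the rectangles $R_\ell+(0,jd)$ for $j\ge0$. Any two consecutive ones lie in a common square of side $s$. Let $A_j$ be the event that rectangles $0,\dots,j$ have horizontal $+$ crossings joined within $J\times\mathbb R$. Positive association and Lemma 2.3 give $\nu(A_{j+1})\ge\nu(A_j)/4$. Hence $v(jd-\ell)\ge4^{-j}/2$.

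Suppose next that $\ell>s/3$. Choose $x_0$ so that a vertical $+$ crossing of $J\times[-\ell,0]$ with top abscissa at least $x_0$ has probability at least $v(\ell)/2$, and likewise with "at most". The reflection $y\mapsto2-y$ and positive association give $\nu(E)\ge c$ for the event $E$ of Lemma 2.4.

Apply that lemma with $A=V^+(J\times[-h,0])$, for even $h\ge\ell$. A crossing that witnesses $A$ meets the lower cross, so $v(h+\ell+2)\ge c\,v(h)$. Iterating gives the required bound. ∎

The next lemma shows that $\tau$ is half the cost of a layer of one phase inside the other. In particular, $\tau$ does not depend on the free wall in its definition.

**LEMMA 2.7.** *We have $2\tau\le p(2k+1)\le2\tau+C/k$ for all $k\ge1$.*

*Proof.* Work in a strip $[0,w]$ with walls $(+,0)$ and $w$ large. By Lemmas 2.2 and 2.6, a $-$ crossing over $[0,k]$ has rate at most $r(w)+C/k$. Given the configuration over $[0,k]$, the part over $[k+1,w]$ dominates the measure with walls $(-,0)$. So a further $+$ crossing over $[k+1,2k+1]$ adds at most $r(w-k-1)+C/k$ to the rate.

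Exploring the rightmost such $+$ crossing shows that the joint event has rate at least $p(2k+1)$. Letting $w\to\infty$ gives the upper bound.

For the lower bound, a $+$ crossing over $[w-k,w]$ has rate at most $C/k$. A further $-$ crossing over $[0,w-k-1]$ adds at most $p(w-k-1)$. Exploring the leftmost $-$ crossing shows that this joint event has rate at least $2r(w)$. Letting $w\to\infty$ and then $k\to\infty$ gives $2\tau\le\inf p$. ∎

We now use the classification of Gibbs states. The point of the following estimate is that its error term does not grow with the width.

**LEMMA 2.8.** *For every $\eta>0$ there is a $k$ with the following property. For all odd $w\ge4k$ and all $h$, a $w\times h$ rectangle has a vertical $+$ crossing within distance $k$ of its central vertical line with $P^{+-}$-probability at least $e^{-\eta h-Ck}$. If the Gibbs state is unique, this holds for any left and right walls.*

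*Proof.* Let $Q=[0,\ell]^2$ with $\ell$ odd. A quarter turn gives
$$\mu^+(V^+(Q))\ge\mu^-(V^+(Q))=\mu^+(H^-(Q)),$$
so $\mu^+(V^+(Q))\ge1/2$. Some vertex $u$ on the bottom is therefore joined to some given vertex on the top with probability at least $\frac12(\ell+1)^{-2}$.

Let $E$ be the event that a $+$ path in $[0,\ell]\times[0,2\ell]$ joins $u$ to $u+(0,2\ell)$. Reflection in the top of $Q$ and positive association give $\mu^+(E)\ge\frac14(\ell+1)^{-4}$. Fix $\ell$ so large that $\mu^+(E)/3\ge e^{-2\eta\ell}$.

Consider the parity-preserving translates of $E$ whose rectangles meet the central line and are at distance at least $k$ from all four sides. We claim that for some $k\ge2\ell$, each of them has probability at least $\mu^+(E)/3$.

If not, take counterexamples with $k\to\infty$, translate them back, and pass to a weak limit. The limit is a Gibbs state that gives $E$ probability at most $\mu^+(E)/3$. It is invariant under reflection in a vertical line through face centers. That reflection exchanges $\mu^+$ and $\mu^-$, so by Theorem 2.2 the limit is $\frac12(\mu^++\mu^-)$. This is a contradiction. If the Gibbs state is unique, the limit is $\mu^+$ whatever the walls are.

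Stack at most $h/(2\ell)$ such translates at vertical spacing $2\ell$. By positive association, they all occur with probability at least $e^{-\eta h}$. Making $O(k)$ more faces $+$ joins the resulting path to the top and bottom. ∎

**THEOREM 2.3.** *We have $\tau(\lambda)>0$ if and only if there is coexistence at $\lambda$.*

*Proof.* If the Gibbs state is unique, Lemma 2.8 with walls $(-,0)$ gives $\tau\le\eta$ for every $\eta>0$.

Suppose now that $\mu^+\ne\mu^-$. Then $\mu^+$ almost surely has an infinite $+$ cluster. Otherwise, by ergodicity, every box would almost surely be surrounded by a $-$ circuit. Exploring the outermost such circuit in a much larger box would give $\mu^+\preceq\mu^-$.

The Burton–Keane theorem [7] says that a translation-invariant percolation with finite energy on a square lattice has at most one infinite cluster. So the infinite $+$ cluster is unique.

Let $Q_k=[-k,k+1]^2$. Its two diagonal reflections preserve parity and together permute its sides transitively. By positive association, for $j<k$ each side is joined to $Q_j$ within $Q_k$ with probability at least
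$$1-\mu^+(Q_j\text{ meets no infinite $+$ cluster})^{1/4}.$$
By uniqueness, the probability that two distinct $+$ clusters of $Q_k$ join $Q_j$ to its boundary tends to $0$ as $k\to\infty$. Letting $k\to\infty$ and then $j\to\infty$ gives $\mu^+(H^+(Q_k))\to1$.

Thus, for a square $Q$ of odd side $w$, the probability $\varepsilon_w=\mu^+(V^-(Q))$ tends to $0$. It does not depend on the position of $Q$, by translation and the reflection $x\mapsto-x$.

Take a strip of odd width $w$ and height $h$, with walls $(+,+)$. Place in it $t=h/(3w+3)-O(1)$ consecutive triples of vertex-disjoint $w\times w$ squares, avoiding the top and bottom. Let $G$ be the event that each middle square has a vertical $-$ crossing. Let $G'$ be the event that each of the other squares has a horizontal $+$ crossing.

By monotonicity and (1), $G'$ has probability at least $4^{-t}$ given $G$. On the other hand, explore in each triple the lowest crossing of the lower square and the highest crossing of the upper one. The enclosed regions are independent and each dominates $\mu^+$, so $G\cap G'$ has probability at most $\varepsilon_w^t$.

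Hence $G$ has probability at most $(4\varepsilon_w)^t$. A $-$ crossing of the strip implies $G$, so $w\,p(w)\to\infty$ along odd $w$. By Lemma 2.7, this is impossible if $\tau=0$. ∎

### 2.3 Crossings that end on free walls

When the width is comparable to the height, the factor $e^{Cw}$ in Lemma 2.5 is too large. We now remove it.

From here on, all rectangles have sides at most $KN$. For fixed small $\delta>0$ we put $d=\lceil\delta N\rceil$. The terms $o(N)$ are uniform over the rectangles, for fixed $\lambda$, $K$ and $\delta$.

**LEMMA 2.9.** *If $B$ is the band of width $d$ along the right side of $R$, then $P_R^{+-}(V^+(B))\ge e^{-o(N)}$.*

*Proof.* If the width is odd and at least $d$, Lemma 2.8 shows that the right-hand three quarters are crossed with probability $e^{-o(N)}$. The same holds for even width, since moving the $+$ wall outward by one lowers the measure. Now apply Lemma 2.2 a total of $O(\log(K/\delta))$ times. ∎

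**LEMMA 2.10.** *Let $R$ have height $h$. Then*

1. *$P_R^{+0}(V^-(R))\le e^{-\tau h+o(N)}$;*
2. *if $B$ is the band of width $d$ along the $+$ wall, then $P_R^{+0}(V^-(B))\ge e^{-\tau h-o(N)}$.*

*Proof.* 1. The probability increases when the $+$ wall is moved away. So we may assume that $R$ lies over $[0,w]$ with $w\ge N$. By Lemmas 2.2 and 2.9 with signs exchanged, a $-$ crossing over $[w-d,w]$ has probability at least $e^{-o(N)}P_R^{+0}(V^-(R))$.

Given the configuration in that band, the part over $[0,w-d-1]$ dominates $P^{+-}$. By Lemma 2.9, it has a $+$ crossing over $[w-2d-1,w-d-1]$ with conditional probability at least $e^{-o(N)}$.

Explore the leftmost such $+$ crossing. By Lemma 2.1, the probability of both crossings is at most that of a $-$ crossing in a rectangle of width $2d+1$ with walls $(+,0)$. Lemma 2.5 now gives
$$e^{-o(N)}P_R^{+0}(V^-(R))\le e^{Cd-r(2d+1)h}\le e^{Cd-\tau h}.$$
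Since $\delta$ is arbitrary, the claim follows.

2. For any fixed $k$, move the $+$ wall to distance $k$ from the free wall. This gives $P_R^{+0}(V^-(R))\ge e^{-r(k)h-o(N)}$. Let $k\to\infty$, and move the crossing into $B$ by Lemmas 2.2 and 2.9. ∎

We also need to bound paths that go only part of the way across.

**LEMMA 2.11.** *Let $P^*$ be the measure on a rectangle of height $N$ with $+$ walls on the left and bottom, and free walls on the top and right. Let $T_h$ be the part within distance $h\le N$ of the top. Then $P^*(V^-(T_h))\le e^{-\tau h+o(N)}$.*

*Proof.* At the price of a factor $e^{Cd}$ we may assume $1\le h\le N-d-1$. Given the configuration in $T_h$, the part at depth at least $h+1$ dominates the measure with a $-$ top, a $+$ bottom and free sides. By Lemma 2.9, it has a horizontal $+$ crossing between depths $h+1$ and $h+d+1$ with conditional probability at least $e^{-o(N)}$.

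Put $R=T_{h+d+1}$ and explore the lowest such crossing. Lemma 2.1 gives
$$e^{-o(N)}P^*(V^-(T_h))\le P_R^{+0}(V^-(T_h)).$$
Fix the most likely lower endpoint of the crossing of $T_h$, and prolong the crossing to the bottom of $R$ by finite energy. This bounds the right side by $(KN+1)e^{Cd}P_R^{+0}(V^-(R))$. Apply Lemma 2.10 and let $\delta\to0$. ∎

### 2.4 Mixing times

Let $\Omega^+$, $\Omega^-$ and $\Omega_{\mathcal F}$ be the events that $\bar\Lambda$ has a $+$ cross, a $-$ cross and a fault. A face is *pivotal* for an event if changing its sign alone changes whether the event holds.

Changing one sign can turn a $+$ cross directly into a $-$ cross. This corresponds to the alternation points of [15], and we handle it with Lemma 2.11.

**LEMMA 2.12.** *Suppose $\tau>0$. Then $P(\Omega_{\mathcal F})\le e^{-\tau N+o(N)}P(\Omega^+)$, and for every face $\phi$,*
$$P(\phi\text{ is pivotal for }\Omega^+)\le e^{-\tau N+o(N)}P(\Omega^+).$$
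*The same bounds hold with $\Omega^-$ in place of $\Omega^+$.*

*Proof.* On $V^+\cap V^-$, a $-$ crossing lies to the right of the leftmost $+$ crossing or to the left of the rightmost one. Lemmas 2.1 and 2.10 give
$$P(V^+\cap V^-)\le e^{-\tau N+o(N)}P(V^+).$$
Since $M\ge N$, the same holds for horizontal crossings. Both $V^+$ and $H^+$ are contained in $\Omega^+\cup\Omega_{\mathcal F}$. So
$$P(\Omega_{\mathcal F})\le e^{-\tau N+o(N)}\big(P(\Omega^+)+P(\Omega_{\mathcal F})\big),$$
which gives the first bound.

If $\phi$ is pivotal, giving it the sign $-$ produces a fault or a $-$ cross. By finite energy, the first case has probability at most $C\,P(\Omega_{\mathcal F})$. The second has probability at most $C\,P(G)$, where $G$ is the event that $\Omega^+$ holds and changing $\phi$ to $-$ produces $\Omega^-$.

On $G$, both new $-$ crossings must use the even diagonal $uu'$ of $\phi$. So before the change, $-$ paths (possibly of length zero) join one end $u$ to the top and one vertical side. They join the other end $u'$ to the bottom and the opposite vertical side.

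The four resulting cases are alike. We treat the one given by
$$G_1=\{u\text{ is joined to the top and right}\},\qquad G_2=\{u'\text{ is joined to the bottom and left}\}.$$
Let $h_1$ be the distance from $u$ to the top, and $h_2$ the distance from $u'$ to the bottom. Then $h_1+h_2\ge N-1$.

On $\Omega^+$, explore the leftmost vertical and the lowest horizontal $+$ crossing. This determines $G_2$, since every $-$ cluster that meets the left side lies behind the vertical crossing. On $G_1$, the cluster of $u$ lies in front of both crossings and crosses $T_{h_1}$ vertically. The signs in front dominate $P^*$, so Lemma 2.11 gives
$$P(\Omega^+\cap G_1\cap G_2)\le e^{-\tau h_1+o(N)}P(\Omega^+\cap G_2).$$
Exploring instead the rightmost and highest crossings gives
$$P(\Omega^+\cap G_2)\le e^{-\tau h_2+o(N)}P(\Omega^+).$$
Combining the two inequalities finishes the proof. ∎

**THEOREM 2.4.** *For every fixed $\lambda>0$ and $K\ge1$, Glauber dynamics on $\Lambda$ has $T_{\rm mix}\ge e^{\tau n-o(n)}$.*

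*Proof.* We may assume $\tau>0$. Let $A$ be the less likely of $\Omega^+$ and $\Omega^-$, so that $0<P(A)\le1/2$. Put $g(I)=P(A\mid I)$. By Lemma 2.12,
$$\Sigma:=\sum_\phi P(\phi\text{ is pivotal for }A)\le e^{-\tau N+o(N)}P(A).$$
Given $I$, the coins are independent, so the Efron–Stein inequality gives $\mathbb E\,\mathrm{Var}(1_A\mid I)\le\Sigma$. For large $N$ it follows that
$$\mathrm{Var}(g)\ge P(A)/2-\Sigma\ge P(A)/3 .$$

Now resample $I$ at a vertex $v$, keeping the coins. By Jensen's inequality, $\mathbb E\,\mathrm{Var}(g\mid I\setminus\{v\})$ is at most the probability that $1_A$ changes. Only the four signs around $v$ can change. If $1_A$ changes, then changing these signs one at a time reaches a pattern in which one of the four faces is pivotal. Finite energy gives $\mathcal E(g)\le C\Sigma$.

Hence $\rho\ge e^{\tau N-o(N)}$, and Theorem 2.1 applies. ∎

Theorem 1.1 of [4] states that there is coexistence for all $\lambda>5.3506$. With Theorems 2.3 and 2.4, this gives the following.

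**COROLLARY 2.1.** *Whenever $\mathbb Z^2$ has more than one Gibbs state, and in particular for every $\lambda>5.3506$, Glauber dynamics on the $n\times n$ grid with free boundary has mixing time at least $e^{cn}$, for some $c=c(\lambda)>0$ and all large $n$.*

## 3 A matching upper bound

We bound $\rho$ by turning one random independent set into another in stages. Suppose that $Z$ and $Z'$ agree outside a fixed set $W$, and that both have laws at most $D\pi$. Then $\mathbb E(f\mid I\setminus W)$ takes the same value at both, so
$$\mathbb E(f(Z)-f(Z'))^2\le4D\,\mathbb E\,\mathrm{Var}(f\mid I\setminus W). \tag{2}$$
We begin with the usual canonical path bound for a narrow region.

**LEMMA 3.1.** *If $U$ lies in $k$ consecutive columns of $\Lambda$, then the hard-core distribution on $U$ satisfies $\mathrm{Var}(f)\le n\,e^{Ck}\mathcal E(f)$.*

*Proof.* In this proof $\pi$ is the distribution on $U$. Let $X,Y$ be independent samples. For $0\le t\le n+1$, let $Z_t$ equal $Y$ below row $t$, be empty on row $t$, and equal $X$ above it.

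For patterns $y$ below row $t$ and $x$ above it, finite energy and conditional independence across an empty row give
$$\pi(y)\pi(x)\le(1+\lambda)^{2k}\pi(y,\emptyset)\,\pi(\emptyset,x)\le(1+\lambda)^{2k}\pi(y,\emptyset,x).$$
So $Z_t$ has law at most $(1+\lambda)^{2k}\pi$.

Pass from $Z_t$ to $Z_{t+1}$ by emptying row $t+1$ and then filling row $t$, one site at a time. Each intermediate state comes from $Z_t$ or $Z_{t+1}$ by vacating at most $k$ given sites, so its law is at most $(1+\lambda)^{3k}\pi$.

There are at most $2kn$ steps in all, and each site is used twice. Apply (2) to each step, and use the Cauchy–Schwarz inequality with $\mathrm{Var}(f)\le\mathbb E(f(X)-f(Y))^2$. ∎

We return to $\Lambda$. Let $B_j=[jd,(j+1)d]\times[0,N]$, and call $j$ *interior* if $j\ge1$ and $(j+3)d<M$.

**LEMMA 3.2.** *For one of the two signs, the event $\mathcal N$ that every $B_j$ with $j$ interior has a vertical crossing of that sign satisfies $P(\mathcal N)\ge e^{-o(N)}$.*

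*Proof.* For some sign, say $+$, we have $P(V^+(\bar\Lambda))\ge e^{-o(N)}$. If $\tau>0$, this follows from Lemma 2.12. If $\tau=0$, it follows from Lemma 2.10(2), since $P$ dominates $P^{-0}_{\bar\Lambda}$.

By Lemmas 2.2 and 2.9, the band over $[M-d,M]$ has a $+$ crossing with probability $e^{-o(N)}$. Explore the rightmost one. The signs to its left dominate $P^{0+}_{\bar\Lambda}$, which over $[jd,M]$ dominates the measure with walls $(-,+)$. Lemma 2.9 gives $P(V^+(B_j))\ge e^{-o(N)}$.

There are at most $K/\delta$ bands, so positive association finishes the proof. ∎

Assume that the sign is $+$. Let $X$ have law $\pi$. Independently, let $Y$ be the independent set in a sample of $P(\cdot\mid\mathcal N)$.

For $-3\le j\le\lceil M/d\rceil$, let $Z_j$ equal $Y$ on the columns $x<jd$ and $X$ on the columns $x>(j+3)d$. Fill the remaining columns from the conditional distribution under $\pi$. The first of these sets is $X$ and the last is $Y$.

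**LEMMA 3.3.** *Every $Z_j$ has law at most $e^{\tau N+o(N)}\pi$.*

*Proof.* If $j$ is not interior, then $Z_j$ uses only one of $X$ and $Y$, and Lemma 3.2 suffices.

Let $j$ be interior, and let $y$ and $z$ be patterns on the columns $x<jd$ and $x>(j+3)d$. The probability that $Z_j$ shows both is at most
$$P\big(y,V^+(B_j)\big)\,P(z)/P(\mathcal N).$$
It is therefore enough to prove that
$$P\big(z\mid y,V^+(B_j)\big)\ge e^{-\tau N-o(N)}P(z). \tag{3}$$

Explore the leftmost $+$ crossing of $B_j$, which also reveals $y$. By Lemma 2.1, the conditional probability of $z$ becomes
$$P(z\mid S)=P(z)\,P(S\mid z)/P(S),$$
where $S$ is an increasing event on the vertices of $B_j$.

Let $R=[0,(j+3)d]\times[0,N]$. Then
$$P(S\mid z)\ \ge\ P_R^{0-}(S)\ \ge\ P_R^{0-}\big(V^+(B_{j+2})\big)\,P(S)\ \ge\ e^{-\tau N-o(N)}P(S).$$
The first inequality is monotonicity. The second is Lemma 2.1 for the rightmost crossing of $B_{j+2}$, with $U'=\Lambda$. The third is Lemma 2.10(2). This proves (3). ∎

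**THEOREM 3.1.** *For every fixed $\lambda>0$ and $K\ge1$, Glauber dynamics on $\Lambda$ has $T_{\rm mix}\le e^{\tau n+o(n)}$.*

*Proof.* The sets $Z_j$ and $Z_{j+1}$ agree outside a block of at most $4d+1$ columns. Given the configuration outside the block, the law inside is the hard-core distribution on a subset of it. So (2), Lemma 3.3 and Lemma 3.1 give
$$\mathbb E(f(Z_j)-f(Z_{j+1}))^2\le e^{\tau N+Cd+o(N)}\mathcal E(f).$$
Since $X$ has law $\pi$ and is independent of $Y$, we have $\mathrm{Var}(f)\le\mathbb E(f(X)-f(Y))^2$. The Cauchy–Schwarz inequality over the $O(K/\delta)$ stages yields $\rho\le e^{\tau N+Cd+o(N)}$. Let $\delta\to0$ and apply Theorem 2.1. ∎

Theorems 2.3, 2.4 and 3.1 together give the result announced in the introduction.

**COROLLARY 3.1.** *Fix $\lambda>0$ and $K\ge1$. For Glauber dynamics on the $m\times n$ grid with free boundary, uniformly over $n\le m\le Kn$,*
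$$\lim_{n\to\infty}\frac1n\log T_{\rm mix}=\tau(\lambda).$$
*The limit is positive if and only if the hard-core model on $\mathbb Z^2$ has more than one Gibbs state at activity $\lambda$.*
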